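# Exact Convergence Conditions for Self-Adaptive Trust Region Algorithms with Monotone R-Functions That May Tend to Zero or Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hei's self-adaptive algorithm takes the new trust region radius to be $R(\rho_k)\|d_k\|$, where $\rho_k$ is the reduction ratio and $R$ is nondecreasing, bounded and bounded away from zero. We remove both bounds. We assume a uniformly continuous gradient, function values bounded below, sufficient model reduction, and that $R$ contracts after poor steps and expands enough near ratio one. For every such $R$ we find the necessary and sufficient condition on a nondecreasing bound for the model Hessians that guarantees $\liminf\|g_k\|=0$. A second exact condition covers bounded $R$ with bounded iterates. Powell's growth condition suffices if and only if $R$ decays at most polynomially at $-\infty$ and grows at most exponentially at $+\infty$. For Lipschitz gradients, the same two properties characterize the usual $O(\epsilon^{-2})$ iteration bound.

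*Key words:* Trust region, Unconstrained optimization, R-function, Global convergence.

## 1. Introduction

We consider the problem

$$\min_{x\in\Re^n} f(x). \tag{1.1}$$

At an iterate $x_k$ with gradient $g_k=\nabla f(x_k)$, a trust region method obtains a step $d_k$ from the subproblem

$$\min\ \Phi_k(d):=g_k^Td+\tfrac12d^TB_kd\qquad \text{s.t. }\ \|d\|\le\Delta_k, \tag{1.2}$$

where $B_k$ is symmetric and $\|\cdot\|$ is the Euclidean norm. The step is judged by the ratio

$$\rho_k:=\frac{Ared_k}{Pred_k}=\frac{f(x_k)-f(x_k+d_k)}{\Phi_k(0)-\Phi_k(d_k)}. \tag{1.3}$$

Hei [4] proposed the update $\Delta_{k+1}=R(\rho_k)\|d_k\|$ with a nondecreasing function $R$. His main theorem assumes bounded iterates, a uniformly continuous gradient and sufficient model reduction. It asserts that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.4}$$

under the condition of Powell [8],

$$\sum_{k=1}^\infty\frac1{M_k}=\infty,\qquad M_k:=1+\max_{i\le k}\|B_i\|. \tag{1.5}$$

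Hei was motivated by an *ideal trust region*, in which $R(-\infty)=0$ and $R(+\infty)=\infty$. His analysis, however, needs $0<\inf R\le\sup R<\infty$.

Later work has extended Powell's theorem in several ways. Grapiglia, Yuan and Yuan [3] proved it for nonlinear stepsize control. Leconte and Orban [5] and Diouane, Habiboullah and Orban [2] obtained sharp $O(\epsilon^{-2/(1-p)})$ bounds for model Hessians growing with exponent $p<1$. The closest work is that of Rieussec and Bastin [9], whose framework includes step-driven rules. They derive (1.4) from (1.5) for any rule that contracts after poor steps, has a bounded expansion factor, and satisfies

$$\Delta_k\ge \text{const}\cdot\min_{i\le k}\|g_i\|/M_k. \tag{1.6}$$

They dispense with the bound on expansion when $\{B_k\}$ is bounded, and ask whether it can be relaxed in general. Both of these results use (1.6).

When $R(-\infty)=0$, inequality (1.6) can fail, since one rejected step may leave a radius far below its right hand side. We therefore estimate the time needed to recover from such a collapse in terms of the reduction of $f$ that preceded it. Suppose that $\nabla f$ is uniformly continuous, $\{f(x_k)\}$ is bounded below, the steps give sufficient model reduction, and $R$ is admissible in the sense of Definition 2.1. With explicit functions $T$ and $\psi$ built from $R$, we prove the following.

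1. The condition $\sum_j1/M_{\lceil T(j)\rceil}=\infty$ implies (1.4). It is the exact growth condition for every admissible $R$.
2. For bounded $R$ and bounded iterates, the exact condition is $\sum_k1/(M_k\psi(\lambda M_k))=\infty$ for all $\lambda>0$.
3. Condition (1.5) guarantees (1.4) if and only if, for some $c$, we have $R(-t)\ge t^{-c}$ and $R(t)\le e^{ct}$ for all large $t$.

Exactness is meant in the worst case over objective functions and over matrices obeying a given nondecreasing bound. Sections 2 and 3 describe the functions $R$ and the algorithm. Section 4 proves sufficiency and Section 5 proves necessity.

## 2. Generalized R-Functions

Let $c_1\in[0,1)$ be the acceptance threshold. Let $\theta_*\in(0,1]$ be a constant determined by the subproblem solver, as specified in Section 3.

**Definition 2.1.** *A* generalized R-function *is a nondecreasing function $R:\Re\to(0,\infty)$. Put $\ell(t)=-\log R(-t)$ for $t\ge0$. We call $R$* admissible *if*

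(R1) *$R(\eta_1)<1$ for some $\eta_1>0$ with $\eta_1\ge c_1$;*

(R2) *$\theta_*R(\eta_2)>1$ for some $\eta_2<1$.*

*We say that $R$ has* moderate tails *if there is a constant $c$ such that, for all large $t$,*

(R3) *$\ell(t)\le c\log t$;*

(R4) *$\log R(t)\le ct$.*

For example, let $R(t)=1/(2-2t)$ for $t<1/4$ and $R(t)=2e^t$ otherwise. This function has the ideal limits $0$ and $\infty$. It has moderate tails, and it is admissible when $c_1=0$ and $\theta_*\ge1/2$.

If $R$ is admissible, then $0<\eta_1<\eta_2<1$, the number $a:=\log R(1)$ is positive, and $\ell$ is positive and nondecreasing. For $s,P\ge1$ and $u\ge0$ define

$$Z(s)=s\sup_{1\le t\le s}\frac{\log R(t)}t,\qquad H(s)=Z(s)+\ell\big(e^{Z(s)}\big), \tag{2.1}$$

$$T(P)=P\sup_{1\le s\le P}\frac{H(s)}s,\qquad \psi(u)=\sup_{0\le t\le u}\frac{\ell(t)}{\log(2+t)}. \tag{2.2}$$

Informally, a scaled reduction $s$ of $f$ can raise the logarithm of the radius by $Z(s)$. The ensuing contraction and recovery can then take $H(s)$ iterations.

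**Theorem 2.2.** *Let $R$ be admissible and $\lambda\ge1$.*

(i) *$Z(s)\ge as$ and $Z(\lambda s)\ge\lambda Z(s)$. If $t_i\ge1$ and $\sum t_i\le s$, then $\sum\log R(t_i)\le Z(s)$.*

(ii) *$T\ge H\ge Z$, $T$ is strictly increasing, $T(\lambda P)\ge\lambda T(P)$, and $\sum T(P_i)\le T(\sum P_i)$.*

(iii) *If $R$ has moderate tails, then $T(P)=O(P)$.*

*Proof.* Parts (i) and (ii) hold because $Z(s)/s$ and $T(P)/P$ are nondecreasing and at least $a$, and $\log R(t)\le tZ(s)/s$ for $1\le t\le s$. In (iii), condition (R4) gives $Z(s)=O(s)$, and then (R3) gives $H(s)=O(s)$. **Q.E.D.**

## 3. The Algorithm

We study the method of [4] with a generalized R-function.

**Algorithm 3.1.**

*Step 1. Choose $x_1\in\Re^n$, a symmetric $B_1$, $\Delta_1>0$, $c_1\in[0,1)$ and $\delta\in(0,1]$. Set $k=1$.*

*Step 2. Stop if $g_k=0$. Otherwise find $d_k$ with $\|d_k\|\le\Delta_k$ and*

$$Pred_k\ge\delta\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{1+\|B_k\|}\Big\}. \tag{3.1}$$

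*Step 3. Put $x_{k+1}=x_k+d_k$ if $\rho_k>c_1$, and $x_{k+1}=x_k$ otherwise. Put*

$$\Delta_{k+1}=R(\rho_k)\|d_k\|. \tag{3.2}$$

*Step 4. Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 2.*

A *run* is an infinite sequence of iterations. We treat two versions of Step 2.

- With *general steps*, nothing more is required, and we set $\theta_*=\delta$.
- With *full steps*, we also require $\|d_k\|\ge\min\{\Delta_k,\|g_k\|/(1+\|B_k\|)\}$, and we set $\theta_*=1$.

The length requirement holds for every step at least as long as the Cauchy step. It also holds for an exact solution of (1.2), because an interior solution satisfies $B_kd_k=-g_k$. Exact solutions satisfy (3.1) with $\delta=1/2$ [7].

With full steps, every function allowed in Hei's algorithm satisfies (R1)–(R4), provided that $c_1$ is below the point at which it jumps. With general steps, the factor $\delta$ in (R2) cannot be omitted. Take $f(x)=x$, $B_k=0$ and $d_k=-\delta\Delta_k$. Then $\Delta_{k+1}=\delta R(1)\Delta_k$, so the iterates converge to a nonstationary point if $\delta R(1)<1$. Thus Theorem 4.4 of [4], as printed, needs an extra hypothesis. The proof of Lemma 4.2 there identifies a step length with a radius.

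## 4. The Global Convergence Property of Algorithm 3.1

In this section $R$ is admissible. The letter $C$ denotes positive constants depending only on $R$, $c_1$, $\delta$ and the version of Step 2.

**Assumption 4.1.**

(i) *The sequence $\{f(x_k)\}$ is bounded below.*

(ii) *The gradient of $f$ is uniformly continuous on $\Re^n$.*

Part (i) holds whenever the iterates are bounded.

For full steps put $\theta=\sigma=1$. For general steps choose $\theta<\delta$ with $\theta R(\eta_2)>1$, and put $\sigma=\min\{\theta,2(\delta/\theta-1)\}$. In both cases let

$$q=\theta R(\eta_2)>1,\qquad \kappa=\delta(1-\eta_2)/2,\qquad\alpha=\min\{\sigma,2\kappa\}.$$

Suppose that

$$\|g_k\|\ge\epsilon>0\qquad(1\le k\le K). \tag{4.1}$$

There is a number $L=L(\epsilon)\ge0$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le\kappa\epsilon+L\|x-y\|\qquad\text{for all }x,y. \tag{4.2}$$

Indeed, if the gradient changes by at most $\kappa\epsilon$ over distances up to $h$, subdividing the segment gives (4.2) with $L=\kappa\epsilon/h$. A Lipschitz constant of $\nabla f$, when one exists, serves for all $\epsilon$. Such inexact Lipschitz bounds are familiar from Nesterov's universal methods [6].

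Let $\mu_1\le\dots\le\mu_K$ be any numbers with $\mu_k\ge L+M_k$, and define

$$r_k=\alpha\epsilon/\mu_k,\qquad z_k=\log(\Delta_k/r_k).$$

We call the index $k$ *small* if $z_k\le0$, and *large* otherwise.

**Lemma 4.2.** *If (4.1) and (4.2) hold, then for $k\le K$*

$$Pred_k\ge\delta\epsilon\min\{\Delta_k,r_k\},\qquad\|d_k\|\ge\theta\min\{\Delta_k,r_k\}. \tag{4.3}$$

*If $k$ is small, then $\eta_2\le\rho_k\le2$ and $q\Delta_k\le\Delta_{k+1}\le R(2)\Delta_k$. If $k$ is large, then $|\rho_k-1|\le e^{2z_k}$.*

*Proof.* The first inequality follows from (3.1). For the second it is enough to show that $\|d_k\|\ge\min\{\theta\Delta_k,\sigma\|g_k\|/M_k\}$. This is clear for full steps. If it failed for a general step, we would have

$$Pred_k\le\Big(1+\frac\sigma2\Big)\|g_k\|\|d_k\|\le\frac\delta\theta\|g_k\|\|d_k\|<\delta\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{M_k}\Big\},$$

contrary to (3.1).

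By (4.2) and $\mu_k\Delta_k=\alpha\epsilon e^{z_k}$,

$$|Ared_k-Pred_k|\le\kappa\epsilon\Delta_k+\tfrac12\mu_k\Delta_k^2\le\kappa\epsilon\Delta_k(1+e^{z_k}).$$

Dividing by $Pred_k$ gives $|\rho_k-1|\le(1-\eta_2)\max\{1,e^{2z_k}\}$. The bounds on $\Delta_{k+1}$ now follow from (3.2) and (4.3). **Q.E.D.**

The next lemma takes the place of (1.6) and of Powell's summation lemma [8]. Put

$$\pi_k=\frac{f(x_k)-f(x_{k+1})}{\delta\epsilon r_k},\qquad\nu_1=1+|z_1|,\qquad\nu_k=\log\frac{\mu_k}{\mu_{k-1}}\quad(k\ge2),$$

and $\xi_k=\pi_k+\nu_k$. All these numbers are nonnegative. Also put $\psi_k=\psi(\max_{i\le k}|\rho_i|)$.

**Lemma 4.3.** *If (4.1) and (4.2) hold, then*

$$K\le T\Big(C\sum_{k=1}^K\xi_k\Big). \tag{4.4}$$

*If $R$ is also bounded, then*

$$\sum_{k=1}^K\frac1{\psi_k}\le C\sum_{k=1}^K\xi_k. \tag{4.5}$$

*Proof.* By the definitions,

$$z_{k+1}=z_k+\log(\Delta_{k+1}/\Delta_k)+\nu_{k+1}. \tag{4.6}$$

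A step with $\rho_k>\eta_1$ is accepted, so (4.3) gives

$$\pi_k\ge\rho_k\min\{1,e^{z_k}\}\qquad\text{if }\rho_k>\eta_1. \tag{4.7}$$

Call $k<K$ a *crossing* if $k$ is small and $k+1$ is large. Divide $\{1,\dots,K\}$ into consecutive blocks, beginning at $1$ and at each crossing. The first block may consist of small indices only. Apart from this case, a block consists of a crossing (possibly absent from the first block), then large indices $i,\dots,j$, and then a possibly empty string of small indices. Fix a block, and let $S$ be the sum of its $\xi_k$.

*(a) A lower bound on $S$.* In the first block, $S\ge\nu_1\ge1$. At a crossing $k$ we have $0<z_k+\log R(2)+\nu_{k+1}$. Hence either $\nu_{k+1}\ge1$, or (4.7) gives $\pi_k\ge\eta_2/(eR(2))$. Therefore

$$S\ge c_0:=\min\{\eta_1,\eta_2/(eR(2))\}.$$

Put $s_0=S/c_0\ge\max\{1,S\}$.

*(b) The large indices.* For $i\le k\le j$ with $\rho_k>\eta_1$, let $t_k=\max\{1,\rho_k\}$. By (4.7), $t_k\le\pi_k/\eta_1$, so $\sum t_k\le s_0$. There are thus at most $s_0$ such indices, and $\sum\log R(t_k)\le Z(s_0)$ by Theorem 2.2.

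Let $n_k$ count the indices in $[i,k-1]$ whose ratio is at most $\eta_1$. We have $z_i\le\log R(2)+\nu_i$, also when $i=1$. Summing (4.6) gives, for $i\le k\le j$,

$$z_k+n_k|\log R(\eta_1)|\le\log R(2)+S+Z(s_0)\le AZ(s_0), \tag{4.8}$$

where $A=1+(1+\log R(2))/a$. Since $z_j>0$, the crossing and the large indices together number at most $s_0+n_j+2\le CZ(s_0)$. Moreover, with $s=2As_0$ we have $2z_j\le Z(s)$.

*(c) The final small indices.* If this string is not empty, then (3.2) and (4.3) give $z_{j+1}\ge\log(\theta R(\rho_j))$. Along the string, $z_k$ stays nonpositive and increases by at least $\log q$ at each step. Its length is therefore at most

$$1+\frac{\log(1/\theta)-\log R(\rho_j)}{\log q}. \tag{4.9}$$

By Lemma 4.2, $\rho_j\ge-e^{2z_j}\ge-e^{Z(s)}$. So $-\log R(\rho_j)\le\ell(e^{Z(s)})$, and the whole block has length at most $CH(s)$. A first block of small indices only has length at most $1+|z_1|/\log q\le CS\le CH(s)$.

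Every block thus has length at most $CT(2AS/c_0)$. Summing over the blocks and applying Theorem 2.2(ii) proves (4.4).

Now let $R$ be bounded, so that $Z(s_0)\le CS$. Since $\psi_k\ge\psi(0)>0$, the indices counted in (b) contribute at most $CS$ to the left side of (4.5). So does a first block of small indices. Furthermore, by (4.8),

$$-\log R(\rho_j)\le\ell(|\rho_j|)\le\psi_j\log(3+e^{2z_j})\le C\psi_jS.$$

By (4.9), the final string has at most $C\psi_jS$ indices. Each contributes at most $1/\psi_j$. Summing over the blocks proves (4.5). **Q.E.D.**

We can now establish the main convergence result.

**Theorem 4.4.** *Let $R$ be admissible, and consider a run of Algorithm 3.1 that satisfies Assumption 4.1.*

(i) *The limit (1.4) holds if*

$$\sum_{j=1}^\infty\frac1{M_{\lceil T(j)\rceil}}=\infty. \tag{4.10}$$

(ii) *If $R$ and $\{x_k\}$ are bounded, then (1.4) holds if*

$$\sum_{k=1}^\infty\frac1{M_k\,\psi(\lambda M_k)}=\infty\qquad\text{for every }\lambda>0. \tag{4.11}$$

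(iii) *If (4.1) and (4.2) hold, then $K\le T(CE)$, where*

$$E=\frac{(L+M_K)(f(x_1)-f_{\rm low})}{\epsilon^2}+1+\Big|\log\frac{\Delta_1(L+M_K)}\epsilon\Big| \tag{4.12}$$

*and $f_{\rm low}$ is any lower bound on $\{f(x_k)\}$.*

(iv) *If $R$ has moderate tails, then (1.5) implies (1.4), and the bound in (iii) becomes $K\le CE$.*

*Proof.* Suppose that (1.4) fails. Since no $g_k$ vanishes, (4.1) holds for all $K$ with a single $\epsilon$. Take $\mu_k=L+M_k$. For $k\ge2$ we have $r_k\nu_k=r_k\log(r_{k-1}/r_k)\le r_{k-1}-r_k$. Hence

$$\sum_{k=1}^\infty r_k\xi_k\le\frac{f(x_1)-f_{\rm low}}{\delta\epsilon}+r_1(\nu_1+1)<\infty.$$

Because $r_k$ is nonincreasing, summation by parts shows that, for any numbers $y_k\ge0$,

$$\sum_{k\le K}y_k\le C\sum_{k\le K}\xi_k\ \text{ for all }K\quad\Longrightarrow\quad\sum_k\frac{y_k}{M_k}\le\frac{1+L}{\alpha\epsilon}\sum_kr_ky_k<\infty. \tag{4.13}$$

For (i), let $y_k$ be the number of integers $j\ge1$ with $\lceil T(j)\rceil=k$. If $T(j)\le K$, then (4.4) and the strict monotonicity of $T$ give $j\le C\sum_{k\le K}\xi_k$. So (4.13) applies and contradicts (4.10).

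For (ii), note that the radii are bounded. Indeed, accepted steps have bounded length, $R$ is bounded, and rejected steps reduce the radius. Hence $|Ared_k|\le G\Delta_k$ for some $G$, and (3.1) gives

$$|\rho_k|\le\frac G{\delta\epsilon}\max\Big\{1,\frac{\Delta_kM_k}\epsilon\Big\}\le\lambda M_k$$

for some $\lambda$. Thus $\psi_k\le\psi(\lambda M_k)$. By (4.5) we may take $y_k=1/\psi_k$ in (4.13), which contradicts (4.11).

Part (iii) is (4.4) with the constant choice $\mu_k=L+M_K$.

In (iv), Theorem 2.2(iii) gives the bound on $K$. It also gives an integer $N$ with $\lceil T(j)\rceil\le Nj$ for all $j$. Then

$$\sum_{k\ge N}\frac1{M_k}\le N\sum_j\frac1{M_{Nj}}\le N\sum_j\frac1{M_{\lceil T(j)\rceil}}, \tag{4.14}$$

so (1.5) implies (4.10). **Q.E.D.**

For a Lipschitz gradient and $M_k=O(k^p)$ with $0\le p<1$, part (iv) gives $K=O(\epsilon^{-2/(1-p)})$. The order found in [2] therefore holds for every admissible $R$ with moderate tails.

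## 5. Sharpness Results

From now on $\delta\le1/2$. We call a run *exact* if every $B_k$ is positive definite and $d_k$ is the unique solution of (1.2). An exact run belongs to both versions of the algorithm. As is usual for worst-case examples (see [1]), we prescribe the steps and fit a function to them. The first coordinate is denoted by $u$ and the first unit vector by $e_1$.

**Lemma 5.1.**

(i) *If $\|d\|\le\Delta_k$ and $p:=-g_k^Td>0$, then $d$ solves (1.2) for some positive definite $B_k$ with $\|B_k\|\le1+\|g_k\|^2/p$. For this choice $\rho_k=2Ared_k/p$.*

(ii) *Let $R$ be admissible, $f-u$ independent of $u$, $g_k=e_1$ and $0<p\le1$. From iteration $k$ on, use the identity matrix and exact steps as long as the radius is below $p$. This* recovery to $p$ *takes finitely many iterations, and at least $\log(p/\Delta_k)/\log R(2)$. It changes only $u$, which decreases by at most $Cp$.*

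(iii) *Let $\omega_m,\sigma_m>0$ and $\omega_m\to0$. There is a nondecreasing function $W$ with bounded, uniformly continuous derivative such that $W=0$ on $(-\infty,0]$ and $W(w)\ge\omega_mw$ for all $m$ and all $w\ge\sigma_m$.*

*Proof.* (i) Take $B_k=g_kg_k^T/p+I-dd^T/\|d\|^2$. This matrix is positive definite, $B_kd=-g_k$, and $Pred_k=p/2$.

(ii) At a radius $\Delta<p$, the step is $-\Delta e_1$ and its ratio is $1/(1-\Delta/2)\in(1,2)$. The radius is therefore multiplied by a factor between $R(1)>1$ and $R(2)$. The step lengths sum to at most $pR(1)/(R(1)-1)$.

(iii) For $w\ge0$ let $W'(w)=\sup_m2\omega_m\min\{1,2w/\sigma_m\}$. Since $\omega_m\to0$, this is a uniform limit of bounded Lipschitz functions. For $w\ge\sigma_m$ we get $W(w)\ge2\omega_m(w-\sigma_m/2)\ge\omega_mw$. **Q.E.D.**

Unless a matrix is specified, the steps below are realized by part (i). We shall also use two normalizations.

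First, multiplying $f$ and all $B_k$ by $1/2$ leaves the steps and ratios of an exact run unchanged. A bound $\|B_k\|\le2b_k$ is thus as good as $\|B_k\|\le b_k$.

Second, suppose that $\nabla f$ is bounded and that $f\ge f_*$ at all iterates and trial points. Let $\phi$ be smooth, equal to the identity on $[f_*-1,\infty)$ and constant on $(-\infty,f_*-2]$. Replacing $f$ by $\phi\circ f$ preserves the run, smoothness, and uniform or Lipschitz continuity of the gradient. In this way every objective function below can be made bounded below.

Let $\{b_k\}$ denote a nondecreasing sequence with $b_k\ge1$. If $\sum1/b_k<\infty$, the classical example

$$f(u)=u,\qquad B_k=b_k,\qquad d_k=-\min\{\Delta_k,1/b_k\} \tag{5.1}$$

is an exact run with bounded iterates that violates (1.4).

**Lemma 5.2.** *Let $R$ be admissible and $\sum_j1/b_{\lceil T(j)\rceil}<\infty$. Then there is an exact run with $n\le3$ that satisfies Assumption 4.1 and has $\|B_k\|\le2b_k$ and $g_k=e_1$ for all $k$.*

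*Proof.* If $T(P)/P$ is bounded, the argument of (4.14) gives $\sum1/b_k<\infty$, and we use (5.1). So let $T(P)/P\to\infty$. For $m\ge0$ put $p_m=1/b_{\lceil T(2^m)\rceil}$. By Cauchy condensation,

$$\sum_m2^mp_m<\infty. \tag{5.2}$$

Choose $s_m\in[1,2^{m+1}]$ and $t_m\in[1,s_m]$ such that

$$\frac{H(s_m)}{s_m}\ge\frac{T(2^{m+1})}{2^{m+2}},\qquad\frac{\log R(t_m)}{t_m}\ge\frac{Z(s_m)}{2s_m}. \tag{5.3}$$

Since $H$ is bounded on bounded intervals, $s_m\to\infty$. We take

$$f(u,v,w)=u+V(v)+W(w).$$

Here $W$ comes from Lemma 5.1(iii) with $\omega_m=2e^{-s_m}$ and $\sigma_m=p_me^{s_m}$, and $V$ is defined below. Every iterate will have $w=0$ and $V'(v)=0$, so that $g_k=e_1$.

We first describe a *cycle* of stage $m$, omitting the subscript $m$. It starts with a radius at least $p$ and has three phases. Put $\lambda_0=2pe^s$ and $\Lambda=\lambda_0e^{Z(s)}$.

*Phase 1.* All steps have the form $(-p,\sqrt{\lambda^2-p^2},0)$, where $\lambda$ is the length. First use the lengths $pR(1)^i$, $i=0,1,\dots$, that are below $\lambda_0$, and keep $V$ constant along these steps. Each ratio is $2$, so each next step is feasible, and the final radius is at least $\lambda_0$.

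Next use the lengths $\lambda_0R(t)^i$ for $0\le i<\lceil2s/t\rceil$, and let $V$ fall by $tp$ along each of these steps. Each ratio is $2+2t$, so these steps are feasible too. By (5.3) the final radius is at least $\Lambda$. Since $t\lceil2s/t\rceil\le3s$, Phase 1 reduces $f$ by at most $Csp$.

*Phase 2.* We use one of two options.

Option A is repeated while the radius $\Delta$ is at least $\lambda_0$. It tries the step $(-W(w),0,w)$ of length $\Delta$, with $w>0$. Here $W(w)\ge p$, for otherwise $w\ge\Delta/2\ge pe^s$, which forces $W(w)\ge2p$. The ratio is $0$, so the step is rejected and the radius is multiplied by $R(0)<1$. This option lasts at least $n_A:=Z(s)/\ell(0)$ iterations.

Option B tries the single step $(-p,0,w)$ of length $\Lambda$, with $w>0$. Since $w\ge\Lambda/2$, we have $W(w)\ge2pe^{Z(s)}$, and the ratio is at most $-e^{Z(s)}$. The step is rejected, and the new radius is at most $p\exp\{2s+Z(s)-\ell(e^{Z(s)})\}$.

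*Phase 3.* Recover to $p$. After Option B, the number of iterations required is at least

$$n_B:=\big(\ell(e^{Z(s)})-Z(s)-2s\big)/\log R(2).$$

Since $s\le Z(s)/a$, we have $H(s)\le n_B\log R(2)+(2+2/a)\ell(0)n_A$. We choose the option with the larger of $n_A$ and $n_B$. The cycle then has at least $cH(s)$ iterations, where $c>0$ depends only on $R$. It reduces $f$ by at most $Csp$, and its matrices have norm at most $1+1/p$.

Start the run at the origin with $\Delta_1=1$, and take $\lceil T(1)\rceil$ steps $-e_1$. Then perform stages $m=0,1,\dots$, where stage $m$ consists of $\lceil2^{m+2}/(cs_m)\rceil$ cycles. Each cycle starts with a sufficient radius, because $p_m$ is nonincreasing and at most $1$.

By (5.3), stage $m$ has at least $T(2^{m+1})$ iterations. Hence every iteration $k$ of stage $m$ satisfies $k\ge T(2^m)$, and so $\|B_k\|\le1+1/p_m\le2b_k$. Stage $m$ reduces $f$ by at most $C2^mp_m$, so $\{f(x_k)\}$ is bounded below by (5.2).

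It remains to define $V$. The prescribed steps move along the $v$-axis through intervals with disjoint interiors. On an interval where $V$ must fall, let $-V'$ be the symmetric tent of area $t_mp_m$. Let $V'=0$ elsewhere and $V(0)=0$. Such an interval has length at least $p_me^{s_m}$, so its tent has height at most $2s_me^{-s_m}\to0$. Each stage has finitely many tents. Thus $V'$ is a uniform limit of bounded Lipschitz functions, and Assumption 4.1 holds. **Q.E.D.**

The next construction keeps the iterates bounded. It uses only the decay of $R$ at $-\infty$.

**Lemma 5.3.** *Let $R$ be admissible and $b_k\to\infty$. Let $N_m$ be the number of $k$ with $2^m\le b_k<2^{m+1}$. Suppose that, along the indices $m$ with $N_m>0$, there are numbers $t_m\ge0$ such that*

$$t_m=O(2^m),\qquad\chi_m:=\frac{\ell(t_m)}{\log(2+t_m)}\to\infty,\qquad\sum_m\frac{N_m}{2^m\chi_m}<\infty. \tag{5.4}$$

*Then there is an exact run in $\Re^2$ with bounded iterates that satisfies Assumption 4.1 and has $\|B_k\|\le2b_k$ and $g_k=e_1$. If $t_m=2^m$, then $f$ can be taken $C^\infty$ with Lipschitz gradient.*

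*Proof.* Put $p_m=2^{-m}$, $\tau_m=2+t_m$ and $\sigma_m=\min\{1,p_m\tau_m^2\}$. By (5.4), $\tau_m\to\infty$ and $p_m\tau_m$ is bounded.

Let $W_1$ come from Lemma 5.1(iii) with $\omega_m=1/\tau_m$. Let $W_2\ge0$ be a smooth function with bounded first and second derivatives, zero on $(-\infty,0]$, such that $W_2(1)\ge\sup p_m\tau_m$. Then $W=W_1+W_2$ satisfies $W(\sigma_m)\ge p_m\tau_m$. If $t_m=2^m$, every $\sigma_m$ equals $1$ and we omit $W_1$. Take $f(u,w)=u+W(w)$.

Start at the origin with $\Delta_1=1$. Take steps $-e_1$ until $\chi_m\ge6$ for the current value of $m=\lfloor\log_2b_k\rfloor$ and for all later values. The rest of the run consists of cycles. A cycle beginning at iteration $k$ uses $m=\lfloor\log_2b_k\rfloor$, and starts on the axis $w=0$ with radius at least $p_m$.

Omit the subscript $m$, and put $\Lambda=\sqrt{p^2+\sigma^2}\le p\tau^3$. For $i=0,\dots,\lceil3a^{-1}\log\tau\rceil$, let $\lambda_i=\min\{pR(1)^i,\Lambda\}$ and take the two steps

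$$\Big(-p,-\sqrt{\lambda_i^2-p^2}\Big),\qquad\Big(-p,\sqrt{\lambda_i^2-p^2}\Big).$$

They stay in the strip $-1\le w\le0$, where $f=u$, and return to the axis. All ratios equal $2$. Hence the steps are feasible and the final radius is at least $\Lambda$.

Now try $(-p,\sigma)$. Its ratio is at most $2-2\tau\le-t$. It is rejected and leaves a radius at most $p\tau^{3-\chi}$. The cycle ends with a recovery to $p$, which takes at least

$$n_m:=\frac{\chi_m\log\tau_m}{2\log R(2)}$$

iterations.

All matrices in the cycle have norm at most $1+2^m\le2b_k$, and $u$ decreases by at most $Cp_m\log\tau_m$. At most $1+N_m/n_m$ cycles use a given $m$. Their total decrease of $u$, summed over $m$, is at most

$$C\sum_m\Big(2^{-m}\log\tau_m+\frac{N_m}{2^m\chi_m}\Big)<\infty.$$

Thus the iterates are bounded. **Q.E.D.**

**Theorem 5.4.** *Let $\delta\le1/2$, let $R$ be admissible, and let $b_k\ge1$ be nondecreasing. Consider all runs, in all dimensions, that satisfy Assumption 4.1 and $\|B_k\|\le b_k$.*

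(i) *All of them satisfy (1.4) if and only if $\sum_j1/b_{\lceil T(j)\rceil}=\infty$.*

(ii) *Suppose that $R$ is bounded. All of those with bounded iterates satisfy (1.4) if and only if $\sum_k1/(b_k\psi(\lambda b_k))=\infty$ for every $\lambda>0$.*

*Both statements remain true if only exact runs are considered.*

*Proof.* Sufficiency follows from Theorem 4.4, since $M_k\le2b_k$. Necessity in (i) follows from Lemma 5.2 by scaling.

For (ii), suppose that the series converges for some $\lambda$. Then $b_k\to\infty$. If $\psi$ is bounded, use (5.1). Otherwise choose $t_m\in[0,\lambda2^{m+1}]$ with $\chi_m\ge\frac12\psi(\lambda2^{m+1})$. Then $\chi_m\to\infty$, and

$$\sum_m\frac{N_m}{2^m\chi_m}\le4\sum_k\frac1{b_k\psi(\lambda b_k)}<\infty.$$

Lemma 5.3 and scaling complete the proof. **Q.E.D.**

Finally, we determine the functions $R$ for which Powell's condition itself is enough.

**Theorem 5.5.** *Let $\delta\le1/2$ and let $R$ be a generalized R-function. For the version with full steps, assume (R2). The following statements are equivalent.*

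(a) *$R$ satisfies (R1)–(R4).*

(b) *Every run satisfying Assumption 4.1 and (1.5) satisfies (1.4).*

(c) *Statement (b) holds for runs with bounded iterates on $C^\infty$ functions that are bounded below and have Lipschitz gradient.*

(d) *There is a constant $C$ such that, for every run on a function that is bounded below and has $L$-Lipschitz gradient, (4.1) implies $K\le CE$. Here $E$ is given by (4.12) with $f_{\rm low}=\inf f$.*

*Proof.* By Theorem 4.4, (a) implies (b) and (d). Clearly (b) implies (c).

Suppose that (a) fails. We construct a run with bounded iterates, on a function as in (c) after the second normalization, such that

$$\|g_k\|\ge1\ \text{ for all }k,\qquad\liminf_{k\to\infty}M_k/k=0. \tag{5.5}$$

This contradicts (d) with $\epsilon=1$. It also contradicts (c), because a nonincreasing summable sequence is $o(1/k)$, so that (5.5) implies (1.5).

*Case 1: (R1) fails.* Take $f(x)=x^2/2$ and $\Delta_1=|d_1|$. If $c_1>0$, then $R(c_1)\ge1$. From $x_1=1$, the step $-(2-c_1)$ has ratio $c_1$. It is rejected and can be repeated forever.

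If $c_1=0$, then $R\ge1$ on $(0,\infty)$. Take $x_k=(-1)^k(1+1/k)$. The ratios are positive and the step lengths decrease, so all steps are feasible. In both examples the matrices of Lemma 5.1(i) are bounded.

*Case 2: (R2) fails.* The steps are general, and $\delta R(t)\le1$ for all $t<1$. Take $f(x)=x$, $\Delta_1=1$, $B_k=-\sqrt k$ and $d_k=-s_k$, where $s_k>0$ solves

$$s_k+\tfrac12\sqrt k\,s_k^2=\delta\Delta_k.$$

Then $s_k\le\Delta_k$, (3.1) holds, and $\rho_k<1$. Consequently $s_{k+1}+\frac12\sqrt{k+1}\,s_{k+1}^2\le s_k$. Since $(1+1/k)^{3/2}\le1+6/(k+1)$, induction gives $s_k\le12k^{-3/2}$. The iterates are therefore bounded, and (5.5) holds.

In the remaining cases $R$ is admissible.

*Case 3: (R3) fails.* By the monotonicity of $\ell$, there are $m_1<m_2<\cdots$ with $\ell(2^{m_j})\ge2^j\log(2+2^{m_j})$. Let $b_k$ take the value $2^{m_j}$ exactly $j2^{m_j}$ times, for $j=1,2,\dots$ in turn. Then $\liminf b_k/k=0$. With $t_m=2^m$, the series in (5.4) is at most $\sum j2^{-j}$, so Lemma 5.3 supplies the run.

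*Case 4: (R4) fails.* Let $f$ be smooth on $\Re^2$, equal to $u-v^2$ for $\|(u,v)\|\le2$ and to zero for $\|(u,v)\|\ge3$. Put $D=\max\{5,1/R(-1)\}$ and $s_j=2^{-j}$ for $j\ge1$. Choose increasing numbers $t_j\ge2$ with

$$\log\big(s_jR(t_j)/D\big)\ge j\,t_j4^j.$$

Start at the origin with $\Delta_1=1$. Cycle $j$ begins on the axis $v=0$ with radius at least $2s_j$. With $s=s_j$ and $t=t_j$, it proceeds as follows.

1. Take the step $(-s^2/t,s)$. Its ratio is $2+2t$, so the new radius is at least $sR(t)$.
2. While the radius $\Delta$ is at least $D$, try $-\Delta g/\|g\|$, where $g=(1,-2s)$ is the current gradient.
3. Take the step $(-3s^2,-s)$ back to the axis. Its ratio is $4$, so the new radius is at least $s=2s_{j+1}$.

All iterates satisfy $-4/3\le u\le0$ and $0\le v\le1/2$. They therefore lie where $f=u-v^2$, and $-2\le f(x_k)\le0$.

In item 2 the trial value is zero, so the ratio lies in $[-1,0]$. The step is rejected and the radius is multiplied by a factor in $[R(-1),R(0)]$. This loop is finite and has at least $jt_j4^j/\ell(1)$ iterations. It leaves a radius at least $1$, so the step in item 3 is feasible.

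By Lemma 5.1(i), $M_k\le2t_j4^j$ up to the end of cycle $j$. This proves (5.5). **Q.E.D.**

Table 1 evaluates Theorem 5.4 for three kinds of bounded admissible functions. In all three $Z(s)\asymp s$, where $\asymp$ means equality up to constant factors. The rows have $T(P)\asymp P$, $T(P)\asymp P^2$ and $\log T(P)\asymp P$ for large $P$, respectively. The middle column follows by grouping the terms of a monotone series, and the last column follows from (2.2).

**Table 1.** Exact conditions for (1.4) when $\|B_k\|\le b_k$

| $R(-t)$ for large $t$ | $\{f(x_k)\}$ bounded below | $\{x_k\}$ bounded |
|---|---|---|
| at least $t^{-c}$ | $\sum 1/b_k=\infty$ | $\sum1/b_k=\infty$ |
| $\exp(-\log^2t)$ | $\sum1/(\sqrt k\,b_k)=\infty$ | $\sum1/(b_k\log(2+b_k))=\infty$ |
| $\text{const}\cdot e^{-t}$ | $\sum1/(k\,b_k)=\infty$ | $\sum\log(2+b_k)/b_k^2=\infty$ |

The last row contains the function used in the experiments of [4] when its lower limit $\beta$ is set to zero. For that function, with $c_1=0$, exact steps, bounded iterates and $\|B_k\|=O(k^p)$, Assumption 4.1 guarantees (1.4) exactly when $p\le1/2$. For any permitted $\beta>0$, the exact range is $p\le1$.
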